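# Parameter identification with unlabeled population data: the trade-off between observations and black-box model evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the identification of $m$ parameters from one measurement, with the help of $N$ other measurements from the same population whose parameters are unknown. The model is a black box which is Lipschitz continuous and stably identifiable at a resolution $1/T$. Without the population, the worst-case number of model evaluations is of order $T^m$. For a population with a density bounded above and below on an unknown $p$-dimensional patch of class $C^s$, we prove that it is of order
$$T^m/N+T^mN^{-s(m-p)/p}+T^p$$
when $N\le cT^p$, and of order $T^{m-p}$ when $N\ge CT^p$ and $p<m$. Here $m$ is fixed, and a logarithmic gap remains if $s(m-p)=p$. The lower bounds require a large enough condition number and a number of outputs at least of order $\log T$. Thus the data can divide the cost by $N$ even when they are too sparse for their manifold to be learned. For a sparsely sampled population of arbitrary shape, we give a method which needs no knowledge of the population, and we bound the optimal cost on both sides by quantiles of one maximal function, up to logarithms.

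## 1 Introduction

The calibration of a differential model is often expensive, because each trial value of the parameters requires a simulation. Let $\varphi$ be the map which sends a parameter vector $\theta\in[0,1]^m$ to the output of the model. Given $u^*=\varphi(\theta^*)$, we look for $\theta^*$. For a sensitive model, such as an oscillator observed over a long time $T$, the misfit $\|\varphi(\theta)-u^*\|$ may be informative only within a distance of order $1/T$ from $\theta^*$. The computation then has two parts:

1. A local refinement. Under a stability estimate, iterative methods converge from a good initial guess [6].
2. A global search for this initial guess. It can be done on a lattice, as in [1], with about $T^m$ evaluations. Lower bounds of this type are classical for black-box problems [12].

In applications, $u^*$ is rarely the only measurement. Boulakia, Liu and Lombardi [5] consider a data set of observations from the same population, none of which comes with its parameters, and ask how it can help to identify $\theta^*$. Their Latent Variable Gradient Flow (LVGF) trains an autoencoder on the data, searches for a parameter whose output lies near the learned manifold, and then matches the latent variables. They prove convergence of the last step under a uniform rank condition. Their analysis does not address the amount of data required, the cost of the search, or the best gain that any method could achieve.

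Related questions arise in statistical learning. Provable benefits of unlabeled data are obtained in [13, 15] when the sample is large enough to reveal a manifold or a cluster structure. Unlabeled pools are compared with membership queries for classification in [14]. Ensembles of observations are used in [8] to condition a trained inverse solver. To our knowledge, the trade-off between unlabeled observations and evaluations of a forward model has not been determined.

In this paper, we determine it, in fixed dimension and in the worst case over the models satisfying the stability condition (2.1) below. Theorem 2.1 treats smooth populations of dimension $p$. The data turn out to help in two different ways.

1. Below $T^p$ observations, they serve as targets. A random simulation is about $N$ times more likely to match one of the observations than to match $u^*$. Each match labels an individual and narrows the region in which the others lie. This works even if the observations look like independent noise.
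2. Above $T^p$ observations, for $p\ge2$, neighbouring observations form a network which leads to $u^*$. This is the regime in which manifold learning becomes possible. It improves the order of the cost when $p>m/2$, and the cost then drops by a power of $T$ while $N$ changes by a constant factor.

Theorem 2.3 treats sparsely sampled populations with no regularity. The corresponding method spends, in each region under examination, an effort proportional to the square root of its volume.

Several ingredients have antecedents. The gain from attacking many targets at once is used in cryptanalysis [3], where finding any one of them is enough; here a prescribed target must be found. Searching near earlier discoveries is the principle of adaptive cluster sampling [17] and of active covering [9]. We also use the Occam argument [4], and graph distances between observations as in [16].

The paper is organized as follows. Section 2 states the problem and the two theorems. Section 3 describes the methods and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

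## 2 Parameter estimation from a population

### 2.1 Problem statement

Let $\Theta=[0,1]^m$. We write $|\cdot|$ for the maximum norm on parameter spaces, $B(x,r)$ for its closed balls, and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$. Given $T\ge2$ and $\kappa\ge1$, a *model* is a map $\varphi:\Theta\to\mathbb R^n$ such that
$$\min\{T|\theta-\theta'|,1\}\le\|\varphi(\theta)-\varphi(\theta')\|\le\kappa T|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{2.1}$$
The first inequality is a conditional Lipschitz stability estimate: a misfit smaller than $1$ controls the error on the parameters. The constant $\kappa$ is a local condition number.

A *population* is a probability measure $\nu$ on $\Theta$. The parameters $\theta^{(0)}=\theta^*,\theta^{(1)},\dots,\theta^{(N)}$ are independent with law $\nu$. An algorithm receives only the observations $u^{(i)}=\varphi(\theta^{(i)})$, where $u^{(0)}=u^*$. It evaluates $\varphi$ at points chosen adaptively, possibly at random, and returns one of them. It *succeeds* if this point is within $1/T$ of $\theta^*$.

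For a class $\mathcal P$ of populations, we denote by $Q(N,\mathcal P)$ the smallest budget of evaluations with which some algorithm succeeds with probability at least $2/3$, for every model and every $\nu\in\mathcal P$. The algorithm knows $T$, $\kappa$ and $\mathcal P$, but neither $\varphi$ nor $\nu$. Since data can be discarded, $Q$ is nonincreasing in $N$.

Further accuracy is cheap. If $\theta^*$ is known within $r\le1/T$, then by (2.1) the point of least misfit on a local grid of mesh $r/(4\kappa)$ is within $r/2$ of $\theta^*$. Each halving of the error therefore costs a bounded number of evaluations.

In what follows, $c$, $C$ and the constants implied by $\lesssim$ and $\asymp$ may depend on $m$, $\kappa$ and the parameters $p,s,A$ introduced below. They do not depend on $T$, $N$, $n$ or the population. For the lower bounds only, we assume that
$$\kappa\ge\kappa_0\qquad\text{and}\qquad n\ge n_0\log T, \tag{2.2}$$
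where $\kappa_0$ and $n_0$ depend only on $m$.

### 2.2 Smooth populations

Let $1\le p\le m$ be an integer, $s\ge1$ and $A\ge2$. Consider the maps $\gamma:[0,1]^p\to\Theta$ with Hölder norm $\|\gamma\|_{C^s}\le A$ and
$$A^{-1}|x-x'|\le|\gamma(x)-\gamma(x')|\le A|x-x'|.$$
For integer $s$, the class $C^s$ means here that the derivatives of order $s-1$ are Lipschitz. We denote by $\mathcal S=\mathcal S(p,s,A)$ the class of the laws of $\gamma(X)$, where $X$ has a density between $1/A$ and $A$ on $[0,1]^p$.

**Theorem 2.1.** *Assume (2.2) and $s(m-p)\ne p$. There exist $c,C>0$ such that the following holds for $T$ large enough.*

*(a) If $1\le N\le cT^p$, then*
$$Q(N,\mathcal S)\asymp\frac{T^m}{N}+\frac{T^m}{N^{s(m-p)/p}}+T^p. \tag{2.3}$$

*(b) If $N\ge CT^p$ and $p<m$, then $Q(N,\mathcal S)\asymp T^{m-p}$.*

*(c) If $N\ge CT^p$ and $p=m\ge2$, then $Q(N,\mathcal S)\lesssim\log T$.*

*If $s(m-p)=p$, the same statements hold with the upper bounds multiplied by $\log^2T$.*

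**Remark 2.2.** Without data, the cost is of order $T^m$ (Proposition 4.3). If $p<m/2$, the theorem and monotonicity give
$$Q(N,\mathcal S)\asymp T^m/\min\{N,T^p\}\qquad\text{for every }N\ge1.$$
If $p>m/2$, the behaviour is different. For a $C^3$ surface in a three-dimensional parameter space, the cost decreases like $T^3/N$ until $N=T$. It then stays of order $T^2$ until $N=cT^2$, and falls to order $T$ at $N=CT^2$.

### 2.3 Arbitrary populations

For any probability measure $\mu$ on $\Theta$, we define the maximal function
$$d_\mu(\theta)=\sup_{1/T\le r\le1}\ \frac{(Tr)^m}{\mu(B(\theta,r))\,\big(1+N\mu(B(\theta,r))\big)} \tag{2.4}$$
and its quantiles
$$D_\mu(\delta)=\inf\{\tau:\ \mu(d_\mu>\tau)\le\delta\},\qquad0<\delta<1.$$
To interpret (2.4), note that finding a first individual in a ball $B$ of radius $r$, or exhausting this ball, takes about $(Tr)^m/(1+N\mu(B))$ evaluations. The quotient in (2.4) is this cost per unit of population.

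Let $\mathcal P(\mu,A)$ be the class of the populations $\nu\le A\,g_*\mu$, where $g:\Theta\to\Theta$ is any map such that
$$\tfrac14|\theta-\theta'|\le|g(\theta)-g(\theta')|\le|\theta-\theta'|.$$
These populations have a bounded density with respect to $\mu$, up to an unknown change of variables of bounded distortion.

**Theorem 2.3.** *Assume (2.2), and let $A>A_0:=2\cdot20^m$ and $N\ge1$. Let $\mu$ be any probability measure on $\Theta$ which is sparsely sampled, in the sense that*
$$N\sup_x\mu(B(x,1/T))\le\frac1{10\cdot4^mA}. \tag{2.5}$$
*Then*
$$D_\mu\Big(\frac{A_0}{A}\Big)\lesssim Q(N,\mathcal P(\mu,A))\lesssim D_\mu\Big(\frac1{20A}\Big)\log^2(2N).$$
*The upper bound is attained by Algorithm 1, which uses neither $\mu$ nor $A$.*

The preimage under $g$ of a ball of radius $1/T$ is covered by $4^m$ such balls. Thus (2.5) implies
$$N\nu(B(x,1/T))\le1/10\qquad\text{for all }x\text{ and all }\nu\in\mathcal P(\mu,A). \tag{2.6}$$

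**Remark 2.4.** Suppose that $\mu(B(\theta,r))$ is comparable to $r^p$ for $r\le1$ and $\theta$ in the support, where $p\in(0,m]$ need not be an integer. Then both quantiles are of order $T^mN^{-\min\{1,(m-p)/p\}}$. For a very heterogeneous $\mu$, they can have different orders.

## 3 Identification methods

### 3.1 Cells and hits

Let $h$ be the largest power of $2$ such that $h\le1/(2\kappa T)$. We partition $\Theta$ into dyadic cubes of side $h$, called *cells*. To *test* a cell is to evaluate $\varphi$ at its centre $z$. The cell *hits* the individual $i$ if $\|\varphi(z)-u^{(i)}\|<1$. By (2.1):

- the cell containing $\theta^{(i)}$ hits $i$;
- a cell which hits $i$ has its centre within $1/T$ of $\theta^{(i)}$.

In particular, each individual is hit by at most $C$ cells, and a hit on $u^*$ certifies success.

**Lemma 3.1.** *Assume that every cell has $\nu$-measure at most $1/N$. Let $F$ be a union of cells, and mark each of them with probability $\pi$, independently of one another and of the data. The probability that no marked cell contains one of $\theta^{(1)},\dots,\theta^{(N)}$ is at most $\exp(-\pi N\nu(F)/2)$.*

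*Proof.* Let $M$ be the union of the marked cells. The probability in question is
$$\mathbb E(1-\nu(M))^N\le\mathbb Ee^{-N\nu(M)}=\prod_{\text{cells }I\subset F}\Big(1-\pi\big(1-e^{-N\nu(I)}\big)\Big).$$
We conclude with the inequality $1-e^{-t}\ge t/2$ on $[0,1]$. □

### 3.2 The square-root search

#### 3.2.1 Description of the method

For a dyadic cube $I$ of side $\ell\ge h$, let $I^+$ be the union of the cells at distance at most $\ell$ from $I$. Given a level of effort $\tau$, we set
$$\pi_I=\min\Big\{1,\Big(\frac{\tau}{N(T\ell)^m}\Big)^{1/2}\Big\}.$$

**Algorithm 1** The square-root search

```
for τ = τ0, 2τ0, 4τ0, ...   where τ0 = T^m/N + N
    Explore(Θ)

procedure Explore(I)
    mark each cell of I+ independently with probability π_I
    test the marked cells
    if one of them hits u*, stop and return its centre
    if π_I < 1 and one of them hits some individual i ≥ 1
        call Explore on each of the 2^m children of I
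```

Since $\tau\ge N$, the condition $\pi_I<1$ implies $\ell>1/T$. All the explored cubes therefore have side at least $h$.

#### 3.2.2 Cost of the method

**Proposition 3.2.** *Let $\nu$ satisfy $N\nu(B(x,1/T))\le1$ for all $x$, and let $0<\delta<1/3$. With probability at least $1-3\delta$, Algorithm 1 succeeds within $C_\delta D_\nu(\delta)\log^2(2N)$ evaluations.*

*Proof.* We draw in advance the marks of all the cubes, for all the rounds. Let $L=2\log_2(2N)$. If $\pi_I<1$, then $(T\ell)^m>\tau/N\ge T^m/N^2$. Such cubes thus belong to at most $L$ generations.

We first bound the expected cost of a round, ignoring the stopping rule. The root costs at most $C(\tau T^m/N)^{1/2}\le C\tau$. Fix the data and a cube $I$ with $\pi_I<1$. Let $k_I$ be the number of cells of $I^+$ which hit some $i\ge1$. The children of $I$ are explored with probability at most $\pi_Ik_I$. Their own marks are independent of this event, and number at most $C\pi_I(T\ell)^m$ in expectation. Their expected contribution is therefore at most
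$$Ck_I\pi_I^2(T\ell)^m=Ck_I\tau/N.$$
In each generation the sets $I^+$ have bounded overlap, so that $\sum_Ik_I\le CN$. Hence a round costs at most $C\tau L$ in expectation.

Now set $D=D_\nu(\delta)$ and $K=4+8\log^2(L/\delta)$. Fix $\theta^*$ with $d_\nu(\theta^*)\le D$, and consider a round with $\tau\ge KD$. Let $I$ be a dyadic cube containing $\theta^*$ with $\pi_I<1$, and let $x=N\nu(B(\theta^*,\ell))$. By (2.4),
$$x(1+x)\ge N(T\ell)^m/D\ge K/\pi_I^2.$$
It follows that $x\ge1$, and then that $\pi_Ix\ge\sqrt{K/2}$. Since $I^+$ contains $B(\theta^*,\ell)\cap\Theta$, Lemma 3.1 shows that the marks of $I$ produce no hit on the data with probability at most $\exp(-\sqrt{K/8})\le\delta/L$.

Thus, with probability at least $1-\delta$, the recursion succeeds or reaches a cube containing $\theta^*$ with $\pi_I=1$. In the latter case it tests the cell of $\theta^*$, and succeeds as well.

Taking $r=1$ and $r=1/T$ in (2.4) gives $D\ge T^m/(2N)$ and $D\ge N/2$. Therefore $\tau_0\le KD$. The rounds up to the first one with $\tau\ge KD$ have a total expected cost at most $CKDL$, and $KL\le C_\delta\log^2(2N)$. We conclude with Markov's inequality and the bound $\nu(d_\nu>D)\le\delta$. □

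*Proof of the upper bound in Theorem 2.3.* Let $\nu\le A\mu'$ with $\mu'=g_*\mu$. Since $g$ does not increase distances, we have $d_{\mu'}\circ g\le d_\mu$. Hence
$$\nu\big(d_{\mu'}>D_\mu(1/(20A))\big)\le1/20.$$
For $0<\eta<1$, consider the set of the points $\theta$ such that $\nu(B(\theta,r))<\eta\,\mu'(B(\theta,r))$ for some $r\le1$. By the Besicovitch covering theorem [11], in its version for cubes, this set is covered by such balls with overlap bounded in terms of $m$. Its $\nu$-measure is thus at most $C\eta$, which is at most $1/20$ for a suitable $\eta$.

Outside this set, $d_\nu\le\eta^{-2}d_{\mu'}$. Therefore $D_\nu(1/10)\le\eta^{-2}D_\mu(1/(20A))$. By (2.6), we can apply Proposition 3.2 with $\delta=1/10$. □

### 3.3 Successive localization

When the population has more structure, the labeled individuals confine it to regions thinner than unions of cubes. The next result applies to any class for which such regions are available.

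**Proposition 3.3.** *Let $\mathcal P$ be a class of populations which give measure at most $1/N$ to every cell, and let $V_0$ be the number of cells. For $1\le j\le J$, let $\mathcal F_j$ be a finite family of sets, each of which is a union of at most $V_j$ cells. Assume that, for every $\nu\in\mathcal P$ and every $j$, some member of $\mathcal F_j$ contains all the cells within $1/T$ of the support of $\nu$. Set*
$$H_j=3+\sum_{i\le j}\log(2\,\#\mathcal F_i).$$
*Then, for all positive numbers $\delta_j$ with $\sum_j\delta_j\le1/10$,*
$$Q(N,\mathcal P)\lesssim V_J+\sum_{j=1}^J\frac{V_{j-1}H_j}{\delta_jN}. \tag{3.1}$$

*Proof.* Let $R_0=\Theta$ and $\pi_j=2H_j/(\delta_jN)$. If some $\pi_j$ is at least $1$, we replace $J$ by $j-1$ for the first such $j$. The new final term $V_{j-1}$ is at most twice the $j$-th term of the original sum. So we may assume that all $\pi_j<1$.

At stage $j$, we mark each cell of $\Theta$ independently with probability $\pi_j$ and test the marked cells of $R_{j-1}$. We choose $F_j\in\mathcal F_j$ containing all those which hit some $i\ge1$, which is possible by assumption. We then set $R_j=R_{j-1}\cap F_j$. At the end, we test every cell of $R_J$.

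Consider a fixed tuple $(F_1,\dots,F_j)$ for which the set $(F_1\cap\dots\cap F_{j-1})\setminus F_j$ has measure greater than $\delta_j$. This tuple can be selected only if no cell of that set is both marked at stage $j$ and occupied by the data. By Lemma 3.1, this has probability at most $e^{-H_j}$. The sum over all tuples and all $j$ is at most $e^{-3}<1/20$.

Outside this event, $\nu(R_J)\ge9/10$. Since $R_J$ is independent of $\theta^*$, the method succeeds with probability at least $0.85$. Its expected cost is at most $V_J+\sum_j\pi_jV_{j-1}$. Stopping it at ten times this value leaves a success probability of at least $0.75$. □

*Proof of the upper bound in Theorem 2.1(a).* For $\nu\in\mathcal S$, every cell has measure at most $CT^{-p}$, which is at most $1/N$ if $c$ is small. Let $J\ge0$ be the largest integer such that $2^{Jp}\le N$ and $2^{Js}\le T$.

By the theorem of Kolmogorov and Tikhomirov [10], a bounded subset of $C^s([0,1]^p)$ has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-p/s})$ elements. Take such a net of the admissible maps $\gamma$, with $\varepsilon=2^{-js}$. To each element of the net, associate the union of the cells within $2^{-js}+1/T$ of its image. This defines $\mathcal F_j$, with
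$$H_j\lesssim2^{jp},\qquad V_j\lesssim T^m2^{-js(m-p)}.$$
By the choice of $J$,
$$T^m2^{-Js(m-p)}\lesssim T^mN^{-s(m-p)/p}+T^p. \tag{3.2}$$

Let $b=p-s(m-p)$. The sum in (3.1) is at most $C(T^m/N)\sum_j2^{jb}/\delta_j$, and there are three cases.

- If $b<0$, we take $\delta_j=c2^{jb/2}$ and obtain $CT^m/N$.
- If $b>0$, we take $\delta_j=c2^{(j-J)b/2}$ and obtain $CT^m2^{Jb}/N$. Since $2^{Jp}\le N$, this is bounded by (3.2).
- If $b=0$, we take $\delta_j=1/(10J)$ and obtain $CJ^2T^m/N$, with $J\le\log_2T$. □

**Remark 3.4.** The evaluations made in Proposition 3.3 do not depend on $u^*$. The same evaluations therefore identify any number of new individuals, each with probability at least $2/3$.

### 3.4 Descent along the data set

We now turn to large data sets. Join two individuals by an edge when $\|u^{(i)}-u^{(j)}\|<1$. Adjacent individuals have parameters within $1/T$, and parameters closer than $1/(\kappa T)$ give adjacent individuals. Let $\Gamma_k$ be the set of individuals at graph distance less than $k$ from $u^*$. It can be computed without evaluating the model.

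**Lemma 3.5.** *Let $p\ge2$, $\nu\in\mathcal S$ and $N\ge CT^p$, with $C$ and $T$ large enough. With probability at least $0.9$, for every integer $1\le k\le T$, the parameters of $\Gamma_k$ occupy at least $ck^p$ cells.*

*Proof.* We use the following facts on independent bond percolation on $\mathbb Z^p$, with a parameter $q<1$ close enough to $1$.

- The origin belongs to an infinite cluster with probability at least $0.99$. This cluster is almost surely unique and has positive density [7].
- There exists $\rho$ such that the probability that $0$ and $y$ are connected, but by no open path of length at most $\rho|y|$, decays exponentially in $|y|$ [2, Theorem 1.1].

By the Borel–Cantelli lemma, there is thus $c>0$ such that, with probability at least $0.98$, at least $ck^p$ vertices are within $k$ open steps of the origin for every $k\ge1$.

Write $\theta^{(i)}=\gamma(X_i)$ and let $a=1/(4A\kappa T)$. To each edge of $a\mathbb Z^p$, attach the open cube of side $a/2$ centred at its midpoint. These cubes are disjoint. Extend $(X_i)$ to an infinite independent sequence, and let $N'$ be an independent Poisson variable of mean $N/2$. Then $N'\le N$ with probability at least $0.99$.

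Declare an edge open if its cube contains one of $X_1,\dots,X_{N'}$, or is not contained in $[0,1]^p$. The edges are open independently, with probability at least $1-\exp(-N(a/2)^p/(2A))\ge q$. We take as origin the vertex nearest to $X_0$. With probability at least $0.99$, the point $X_0$ is at distance at least $c$ from the boundary. The cubes of the paths of length at most $c'T$ from the origin are then contained in $[0,1]^p$.

Points in the cubes of two consecutive edges are within $3a/2$ of each other, so their observations are within $3/8$. The same holds for $X_0$ and a point in the cube of an edge at the origin. Hence, for $k\le c'T$, every vertex within $k-1$ open steps of the origin is within $a$ of some $X_i$ with $i\in\Gamma_k$. As $\gamma$ is bi-Lipschitz, a given cell arises from a bounded number of vertices.

This proves the claim for $2\le k\le c'T$. The case $k=1$ is immediate, and the remaining cases follow by monotonicity after decreasing $c$. □

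*Proof of the upper bounds in Theorem 2.1(b) and (c).* If $p=1<m$, we keep $\lfloor cT\rfloor$ observations and apply (a), which gives the bound $CT^{m-1}$.

Let $p\ge2$, and place ourselves on the event of Lemma 3.5. Suppose that $\theta^*$ is known to lie in $B(z,2k/T)$. The parameters of $\Gamma_k$ then lie in $B(z,3k/T)$. We test uniformly random cells meeting this ball until one of them hits an individual of $\Gamma_k$. This takes at most $Ck^{m-p}$ evaluations in expectation, and the centre of the last cell is within $k/T$ of $\theta^*$.

We apply this step with $k$ running through the powers of $2$, from the largest one not exceeding $T$ down to $1$. The last step hits $u^*$. The total expected cost is at most $CT^{m-p}$ if $p<m$, and at most $C\log T$ if $p=m$. Markov's inequality concludes the proof. □

## 4 Lower bounds

### 4.1 A random model

All the lower bounds use the same random model.

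**Lemma 4.1.** *Under (2.2), there exists a smooth, centred, stationary Gaussian field $\varphi:\mathbb R^m\to\mathbb R^n$ whose covariance vanishes at distances at least $1/T$, and which satisfies (2.1) with probability at least $0.99$.*

The proof is given in Appendix A. The field has the form $\varphi(\theta)=G(T\theta)$. It is therefore the observation at time $T$, through the smooth sensor $G$, of the system $\dot x=\theta$, $x(0)=0$.

We fix an algorithm with budget $Q$ which meets the requirement of Section 2.1. We run it on this field, with a random population of the class chosen independently of the field. Its overall success probability is at least $0.66$. We say that an evaluation *touches* a point if it is made within $1/T$ of it.

**Lemma 4.2.** *Fix the parameters of the individuals. Let $S$ be a group of individuals whose parameters are at distance greater than $1/T$ from those of all the others. Replace the observations of $S$ by $\varphi'(\theta^{(i)})$, where $\varphi'$ is an independent copy of $\varphi$. This does not change the law of the sequence of evaluation points, up to and including the first one which touches a parameter of $S$.*

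*Proof.* Let $\Omega$ be the open set of points at distance greater than $1/T$ from the parameters of $S$. The stopped sequence is a function of the observations of $S$, of $\varphi|_\Omega$ and of the internal randomness of the algorithm. These three objects are independent, and have the same laws, before and after the replacement. □

Since $\Omega$ is open, this lemma and the bounds below remain true if each evaluation also returns all the derivatives of $\varphi$.

We call *blind run* the run in which $u^*$ is replaced by an independent vector with the same Gaussian law. Let $Z$ be the union of the balls of radius $1/T$ around its evaluation points. This set depends on the parameters only through $\theta^{(1)},\dots,\theta^{(N)}$. Lemma 4.2 with $S=\{0\}$ gives
$$0.66\le\mathbb P\Big(\min_{i\ge1}|\theta^{(i)}-\theta^*|\le1/T\Big)+\mathbb P(\theta^*\in Z). \tag{4.1}$$

### 4.2 Smooth populations

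The next proposition completes the proof of Theorem 2.1.

**Proposition 4.3.** *Assume (2.2). For every $N\ge0$,*
$$Q(N,\mathcal S)\gtrsim T^m/\min\{N+1,T^p\}. \tag{4.2}$$
*If $1\le N\le(T/2)^p/10$, then also*
$$Q(N,\mathcal S)\gtrsim T^p+T^mN^{-s(m-p)/p}. \tag{4.3}$$

*Proof.* In both parts, $X_0,\dots,X_N$ are uniform on $[0,1]^p$.

For (4.2), take $\gamma(x)=(x/2,0)+\xi$, with $\xi$ uniform on $[0,1/2]^m$. Apply Lemma 4.2 to the group of all the individuals. By stationarity, we may take $\varphi'(X_i/2,0)$ as the replaced observations. Given the $X_i$, the evaluation points are then independent of $\xi$.

The $1/T$-neighbourhood of the points $(X_i/2,0)$ has volume at most $CT^{-m}\min\{N+1,T^p\}$. Up to a constant, this bounds the probability that a given evaluation touches an individual. Success requires such a touch, so (4.2) follows.

For (4.3), divide $[0,1]^p$ into cubes $I$ of side $\ell=1/\lceil(20N)^{1/p}\rceil$, with lower corners $x_I$. Let $\psi$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^p$, equal to $1$ on a set of volume at least $0.95$. Take $\gamma(x)=(x,f(x))$, where
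$$f(x)=c_0\ell^s\sum_I\xi_I\,\psi\Big(\frac{x-x_I}{\ell}\Big)$$
and the $\xi_I$ are independent and uniform on $[0,1]^{m-p}$. If $p=m$, there is no component $f$. For a small constant $c_0$, all these populations belong to $\mathcal S$. The first term on the right of (4.1) is at most $N(2/T)^p\le0.1$.

Let $E$ be the event that the cube $I$ of $X_0$ contains no other $X_i$ and that $\psi((X_0-x_I)/\ell)=1$. We have $\mathbb P(E)\ge0.9$.

Condition on $X_1,\dots,X_N$, on the coefficients of the cubes containing them, on the field and on the randomness of the blind run. This fixes its evaluation points, while $X_0$ and the other coefficients remain independent and uniform. The probability that $E$ holds and that a given evaluation touches $\theta^*$ is thus at most
$$\sigma=(2/T)^p\min\{1,\,2/(c_0T\ell^s)\}^{m-p}.$$
Inequality (4.1) yields $0.66\le0.2+Q\sigma$, which is (4.3). □

### 4.3 Arbitrary populations

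To prove the lower bound in Theorem 2.3, we extract from $\mu$ separated pieces which are costly to find, and we move them independently. The pieces may have very different sizes.

*Proof of the lower bound in Theorem 2.3.* Let $\delta=A_0/A$ and $\tau=D_\mu(\delta)/2$, so that $\mu(d_\mu>\tau)>\delta$. By (2.6), the first term on the right of (4.1) is at most $0.1$. Set
$$E_1=\{\theta:\ \mu(B(\theta,1/T))<20^m/\tau\},\qquad E_2=\{d_\mu>\tau\}\setminus E_1.$$
One of these sets has measure at least $\delta/2$.

Suppose first that $\mu(E_1)\ge\delta/2$. Let $\nu$ be $\mu$ conditioned on $E_1$, so that $\nu\le A\mu$. A ball of radius $1/T$ is a union of $2^m$ cubes of side $1/T$. Each of these cubes which meets $E_1$ has $\mu$-measure at most $20^m/\tau$. Hence $\mathbb P(\theta^*\in Z)\le CQ/\tau$, and (4.1) gives $Q\gtrsim\tau$.

From now on, suppose that $\mu(E_2)\ge\delta/2$.

*Step 1: choice of the pieces.* Denote by $R(\theta,r)$ the quotient in (2.4). For $\theta\in E_2$, we have $R(\theta,r)\le\tau$ on $[1/T,20/T]$, and $R(\theta,r)>\tau$ for some $r\le1$. We can therefore choose $r=r(\theta)\in(20/T,1]$ such that
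$$R(\theta,r/20)\le\tau<R(\theta,r).$$
Since the smaller ball has the smaller measure, this implies
$$\mu(B(\theta,r/20))\ge20^{-m}\mu(B(\theta,r)). \tag{4.4}$$

By the $5r$ covering lemma [11], there are points $x_i\in E_2$, with radii $r_i=r(x_i)$, such that the balls $B(x_i,r_i/5)$ are disjoint and the balls $B(x_i,r_i)$ cover $E_2$. They are finite in number, since the radii are bounded below. By (4.4), the pieces $K_i=B(x_i,r_i/20)$ have total measure at least $20^{-m}\delta/2=1/A$.

Let $\nu_0$ be $\mu$ conditioned on their union, and let $w_i=\nu_0(K_i)$. Then $\nu_0\le A\mu$ and
$$\frac{w_i(1+Nw_i)}{(Tr_i)^m}\le\frac{A^2}{\tau}. \tag{4.5}$$

*Step 2: random displacements.* Let $\psi_i$ be a $20/r_i$-Lipschitz function with values in $[0,1]$, equal to $1$ on $K_i$ and to $0$ outside $B(x_i,r_i/10)$. Let the $\xi_i$ be independent and uniform on $B(0,r_i/40)$. With $e=(1/4,\dots,1/4)$, define
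$$g(\theta)=e+\frac12\Big(\theta+\sum_i\psi_i(\theta)\xi_i\Big).$$
The sum is $1/2$-Lipschitz, because its terms have disjoint supports. Thus $g$ maps $\Theta$ into $\Theta$ and multiplies distances by a factor between $1/4$ and $3/4$. Consequently $\nu=g_*\nu_0$ belongs to $\mathcal P(\mu,A)$.

The balls $B_i=B(e+x_i/2,r_i/10)$ are disjoint and deterministic. Since $r_i>20/T$, the ball $B_i$ contains the $1/T$-neighbourhood of $g(K_i)$. On $K_i$, the map $g$ depends on the random variables only through the translation $\xi_i/2$, which is uniform on a cube of side $r_i/40$.

*Step 3: cost of finding one piece.* Write $\theta^{(j)}=g(a_j)$, where the $a_j$ are independent with law $\nu_0$. For each $i$, let $b_i$ be an additional independent point, with law $\nu_0$ conditioned on $K_i$. Then
$$\mathbb P(\theta^*\in Z)=\sum_iw_i\,\mathbb P(g(b_i)\in Z). \tag{4.6}$$

In this step we condition on $a_1,\dots,a_N$ and on the $b_i$. Let $n_i$ be the number of $a_j$, $j\ge1$, which lie in $K_i$. Let $F_i$ be the event that the blind run touches the image under $g$ of one of these points or of $b_i$. Let $q_i$ be the number of its evaluations in $B_i$, counted up to and including the first such touch, or until the end if there is none. We claim that
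$$\mathbb P(F_i)\le2\sigma_i\,\mathbb Eq_i,\qquad\text{where }\sigma_i=(n_i+1)\Big(\frac{80}{Tr_i}\Big)^m. \tag{4.7}$$

Apply Lemma 4.2 to the blind run and to the individuals of the $i$-th piece. The replacement preserves both sides of (4.7). By stationarity, we may evaluate the independent copy at the points $a_j/2$. The evaluation points are then independent of $\xi_i$.

Condition on these points, and suppose that $M$ of them lie in $B_i$. Each one produces a touch with probability at most $\sigma_i$. Therefore $\mathbb P(F_i)\le\min\{1,M\sigma_i\}$, while
$$\mathbb Eq_i\ge\sum_{t=1}^M\big(1-(t-1)\sigma_i\big)_+\ge\frac12\min\{M,1/\sigma_i\}.$$
This proves (4.7).

*Step 4: summation.* The event $g(b_i)\in Z$ implies $F_i$. By Markov's inequality, the pieces with $n_i>10Nw_i$ contribute at most $0.1$ to (4.6). For the other pieces, (4.5) gives $w_i\sigma_i\le C/\tau$. Moreover $\sum_iq_i\le Q$ in the blind run, because the $B_i$ are disjoint.

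Combining (4.1), (4.6) and (4.7), we obtain $0.66\le0.2+CQ/\tau$. Hence $Q\gtrsim\tau$. □

## 5 Conclusion and discussion

We have quantified the benefit of a population, in the setting proposed in [5], by the number of black-box evaluations that it saves. For smooth populations of dimension $p<m$, the bounds match up to constants, apart from the two cases mentioned below. With unlimited data, the exponent of the cost is the codimension $m-p$. The bound (4.2) applies in particular to LVGF, whatever the quality of its autoencoder: it is the cost of reaching the population for the first time.

A large part of the benefit does not require learning the data manifold. In the model of Section 4.1, a new individual is usually more than $1/T$ away from all the others when $N\le cT^p$. Its observation is then a Gaussian vector independent of the data set. Nevertheless, for $p<m/2$, the data divide the worst-case cost by $N$.

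Some questions remain open. A logarithmic gap is left when $s(m-p)=p$. For $p>m/2$, we locate the drop of the cost only between $cT^p$ and $CT^p$ observations. We do not prove a lower bound matching Theorem 2.1(c), and Theorem 2.3 involves a logarithmic factor and two different quantile levels.

Finally, our constants grow with $m$, and the lower bounds concern the worst case: a model with known structure may be easier. Algorithm 1 and the descent of Section 3.4 need only simulations, comparisons of signals and graph searches. Proposition 3.3, on the other hand, selects a region from a large family, and we have not bounded its running time.

## A Appendix

**Proof of Lemma 4.1**

Let $\chi$ be a smooth function with compact support in $(-1/2,1/2)^m$ and $\|\chi\|_{L^2}=1$, and set $v_x=\chi(\cdot-x)$. The map $x\mapsto v_x$ is injective. Its derivative is injective too, since no directional derivative of $\chi$ vanishes identically. Moreover $v_x$ and $v_y$ are orthogonal for $|x-y|\ge1$. By translation invariance and compactness,
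$$c_1\min\{|x-y|,1\}\le\|v_x-v_y\|_{L^2}\le C_1|x-y|, \tag{A.1}$$
with constants depending only on $m$.

Let $W_1,\dots,W_n$ be independent Gaussian white noises on $\mathbb R^m$, and write $W=(W_1,\dots,W_n)$. We define
$$G(x)=\frac{2}{c_1\sqrt n}\,W(v_x),\qquad\varphi(\theta)=G(T\theta).$$
This field has a smooth version, is stationary, and has the required covariance.

Let $\Sigma$ be the set of the normalized differences $(v_x-v_y)/\|v_x-v_y\|_{L^2}$, for $x\ne y$ in $[0,T]^m$, and let $Y(x)=W_1(v_x)$. By (A.1),
$$\sup_{v\in\Sigma}|W_1(v)|\le C\sup_{[0,T]^m}\big(|Y|+|\nabla Y|\big).$$
On each unit cube, the supremum on the right has a fixed law with Gaussian tails. A union bound over the cubes gives $\mathbb E\sup_\Sigma|W_1|\le C\sqrt{\log T}$.

The matrix deviation inequality [18, Theorem 9.1.1] states that, for a set $\Sigma$ of unit vectors,
$$\mathbb E\sup_{v\in\Sigma}\big|\,\|W(v)\|-\sqrt n\,\big|\le C\,\mathbb E\sup_{v\in\Sigma}|W_1(v)|,$$
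with an absolute constant. It applies here by passing to the limit over finite subsets.

If $n\ge n_0\log T$ with $n_0$ large, Markov's inequality shows that, with probability at least $0.99$, we have $\sqrt n/2\le\|W(v)\|\le3\sqrt n/2$ on $\Sigma$. Together with (A.1), this gives (2.1) for every $\kappa\ge\kappa_0=3C_1/c_1$. □
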